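\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage[english]{babel}
\usepackage{amssymb, amsmath, amsthm, amsfonts}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\newcommand{\DD}{{\rm d}}
\newcommand{\I}{{\rm i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathop{\rm diag}\nolimits}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Identifying a Markov-modulated queue\\ from its input in fixed time intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
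\maketitle

\begin{abstract}
Den Boer and Mandjes estimated the workload distribution of an M/G/1 queue from the total work arriving in each of $n$ intervals of a fixed length $\delta$. We study this problem for input driven by an unobserved finite Markov chain. Because of aliasing, the law of such a chain is in general not determined even by its own values at the multiples of $\delta$. We prove that interval totals do not have this defect: two stationary Markov-modulated L\'evy processes that have the same law on one grid have the same law in continuous time. There is no restriction on $\delta$, on the finite numbers of phases, on the generators or on the L\'evy regimes. The result holds throughout the class of stationary finite-phase Markov additive processes whose matrix exponent $K$ has simultaneously diagonalizable increments $K(s)-K(0)$. That condition cannot be omitted: we construct four-phase Markovian arrival processes whose totals have the same law but whose workloads do not. For a stable queue with Markov-modulated compound Poisson input, with the number of phases and the job-size distributions unknown, we then estimate the workload distribution on bounded sets with expected error $O(n^{-1/2})$. This rate is proved for irreducible minimal models with finite second moments, under a non-resonance condition. The latter excludes at most a discrete set of values of $\delta$, and none for an MMPP/G/1 queue with distinct arrival rates.
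\end{abstract}

\section{Introduction} \label{sec:intro}
A server works at unit speed, and a counter reports the amounts of work $X_1,\ldots,X_n$ that arrive in consecutive intervals of length $\delta$. From these \emph{totals} we want to learn the distribution of the stationary workload $Y$. The workload depends on how the work is spread within each interval, which the counter does not record, so a model for the input is needed. Den Boer and Mandjes \cite{dBM} take the input to be compound Poisson. The logarithm of the Laplace transform of $X_1$ is then $\delta$ times the Laplace exponent of the input. They insert an empirical version of this logarithm into the Pollaczek--Khinchine formula, and obtain an estimator of $\prob{Y\le w}$ with expected error $O(n^{-1/2}\log(n+1))$.

Their question came from measurements on communication links. Traffic on such links is bursty, and the classical way to model this is to let a hidden Markov chain modulate the input \cite{HL}. The Laplace exponent is then replaced by a matrix $K(s)$, and $Q=K(0)$ is the generator of the chain. It is no longer clear that even an infinite sample determines the workload distribution, for two reasons. First, some phases of the chain might affect the input in continuous time and yet leave no trace in the totals. Second, the totals reveal at best the matrix $e^{\delta K(s)}$, up to a change of basis, and this matrix has many logarithms. In the scalar case the correct branch is the one that vanishes at $s=0$, but in the matrix case the ambiguity is already present at that point. For instance, a chain that moves around a triangle at rate $a$ in one direction and at rate $b$ in the other has eigenvalues $0$ and $-\frac32(a+b)\pm\frac{\sqrt3}{2}(a-b)\I$. For given $a+b$, the matrix $e^{\delta Q}$ determines $a-b$ only modulo $4\pi/(\sqrt3\,\delta)$. This is the \emph{aliasing} problem. It is usually avoided by assuming that $\delta$ is small or that the chain is reversible.

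Our main result is that, for stationary Markov-modulated L\'evy input with finitely many phases, neither difficulty occurs. Within this class, the law of the totals determines the law of the input in continuous time, for every $\delta>0$ (Theorem~\ref{thm:main}). Among irreducible models whose phases carry different L\'evy processes, it determines the number of phases, the generator and the L\'evy processes, up to relabeling (Corollary~\ref{cor:distinct}). So the totals of a process modulated by a hidden chain identify generators that exact observation of the chain on the same grid does not.

What the proof needs is that the matrices $K(s)-K(0)$ can be diagonalized simultaneously. It rests on two ideas. An identity $e^T=e^{T'}$ between matrix exponentials is equivalent to one of countably many systems of \emph{polynomial} equations. A nonconstant family of solutions can therefore be continued to infinity, where the generator becomes negligible and the phases separate. This identifies $K(s)-K(0)$. The generator then follows from the fact that $K(s)$ commutes with $e^{\delta K(s)}$, and no branch of the logarithm ever has to be chosen.

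We use the main result to solve the estimation problem of \cite{dBM} for a stable queue with Markov-modulated compound Poisson input. The number of phases, the generator, the arrival rates and the job-size distributions are all unknown, and no smoothness is assumed. If the model is irreducible and minimal, has finite second moments and satisfies a non-resonance condition, the workload distribution is estimated on bounded sets with expected error $O(n^{-1/2})$ (Theorem~\ref{thm:rate}). If, in addition, the phases carry different inputs, the same rate holds for the generator and the arrival rates, and in a local $L^2$ sense for the tails of the jump measures (Theorem~\ref{thm:decomp}).

Finally, we show that the main result does not extend to all Markovian arrival processes. There are four-phase examples, with single arrivals and constant job sizes, whose totals have the same law and whose workload distributions differ (Theorem~\ref{thm:alias}).

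\vspace{2mm}

{\it Literature.} Three lines of work are related to ours. The first concerns inference for inputs with independent increments. Besides \cite{dBM}, it includes the decompounding results of Buchmann and Gr\"ubel \cite{BG} and Coca \cite{Coca}. Nieman {\it et al.}\ \cite{NMR} estimate a L\'evy input from samples of the workload. Jacobovic and Kobzantsev \cite{JK} extract compound Poisson observations from samples of the M/G/1 workload, and so carry the rate of \cite{dBM} over to that setting. Our estimator fits a model to an empirical transform by minimum distance, as Neumann and Rei{\ss} \cite{NR} do for L\'evy processes.

The second line concerns hidden Markov models. The description of their laws by products of matrices, and the uniqueness of a minimal description up to a change of basis, go back to Blackwell and Koopmans \cite{BK} and Ito {\it et al.}\ \cite{IAK}. We use this theory, and also the recovery of the matrices from observable moments as in Hsu {\it et al.}\ \cite{HKZ}. Nonparametric identifiability in discrete time is proved in \cite{GCR} and \cite{AHL}. Those results concern observations that depend on the current state only, and they identify a transition matrix rather than a generator. The closest predecessor of our main result is Ryd\'en \cite{Ryden}, who settles identifiability for Markov-modulated Poisson processes whose \emph{arrival epochs} are observed. Algorithms for fitting such processes to interval counts are available, see e.g.\ \cite{ODT}, but we know of no earlier theorem stating that counts in intervals of arbitrary length determine the process. It is known that different parameters can describe the same Markovian arrival process \cite{RLW}. The examples of Theorem~\ref{thm:alias} are of another kind, since there the processes themselves differ.

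The third line concerns aliasing. Speakman \cite{Speakman} gave two Markov chains with a common skeleton, and Singer and Spilerman \cite{SS} and Bladt and S{\o}rensen \cite{BS} discuss the statistical consequences. Phillips \cite{Phillips} treats the analogous problem for linear systems. A recent example in which reversibility is used to identify a hidden continuous-time chain is \cite{RL}. The idea of extracting information on a generator from stationarity and from its commuting with the transition operator is due to Hansen and Scheinkman \cite{HS}, who consider observed Markov processes.

\vspace{2mm}

{\it Organization.} Section~\ref{sec:model} introduces the input models and the estimator. The identifiability theorem is proved in Section~\ref{sec:main}. Section~\ref{sec:appl} applies it to the modulating chain, to the workload and to decompounding. The lemmas needed in these proofs are collected in Section~\ref{sec:aux}. Section~\ref{sec:alias} constructs the aliased arrival processes, and Section~\ref{sec:disc} lists what remains open.

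\vspace{2mm}

{\it Notation.} The closed and the open right half-plane are $\C_+$ and $\C_{++}$, and $\I$ is the imaginary unit. We put $\mathbb{S}:=\C_{++}\cup\{0,\infty\}$, and read $e^{-\infty\cdot x}$ as ${\bf 1}_{\{x=0\}}$. The Laplace transform of a function $f$ on $[0,\infty)$ is $\bar f$. Distributions on a finite set are row vectors, and $\ee$ is the column vector of ones. For a square matrix $T$, let $\Pi(T;z,R)$ be its spectral (Riesz) projection for the eigenvalues in the disc $\{|\mu-z|<R\}$. Projections $E_1,\ldots,E_r$ are \emph{complementary} if they sum to $I$ and $E_aE_b=0$ for $a\ne b$; we then write $E_{\mathcal I}:=\sum_{a\in\mathcal I}E_a$. Matrix norms are operator norms. The constant $C$ may change from line to line.

\section{Input model and estimator} \label{sec:model}

\subsection{Markov additive input}
Let $(A_t,J_t)_{t\ge0}$ be a Markov additive process \cite[Chapter XI]{APQ}. The \emph{phase} $J$ is a Markov chain on $\{1,\ldots,d\}$ with generator $Q$, and the cumulative input $A$ is a right-continuous process in $\R^p$ with $A_0=0$. Given the past up to time $t$, the process $(A_{t+u}-A_t,J_{t+u})_{u\ge0}$ is distributed as $(A,J)$ started in phase $J_t$. There is a continuous \emph{matrix exponent} $K$, with $K(0)=Q$, such that
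\[
\E\left[e^{-s\cdot A_t}{\bf 1}_{\{J_t=j\}}\mid J_0=i\right]=\big(e^{tK(s)}\big)_{ij},\qquad s\in\I\R^p .
\]
We always assume that the process is \emph{stationary}, meaning that the distribution $\alpha$ of $J_0$ satisfies $\alpha Q=0$. The increments of $A$ over consecutive intervals of lengths $t_1,\ldots,t_m$ have the joint transform
\begin{equation}\label{eq:fdd}
\alpha\, e^{t_1K(s_1)}\cdots e^{t_mK(s_m)}\,\ee .
\end{equation}
Only the totals $X_k:=A_{k\delta}-A_{(k-1)\delta}$ are observed.

The following condition defines the class for which we prove identifiability.
\begin{itemize}
\item[(D)] The matrices $K(s)-K(0)$, $s\in\I\R^p$, are simultaneously diagonalizable over $\C$.
\end{itemize}
It covers two standard families.
\begin{itemize}
\item[(i)] A \emph{Markov-modulated L\'evy process} evolves as a L\'evy process with exponent $\psi_i$ while $J_t=i$, and does not jump when the phase changes. We call $\psi_1,\ldots,\psi_d$ the \emph{regimes}; they need not be different. Here $K(s)=Q+\diag(\psi_1(s),\ldots,\psi_d(s))$, so (D) always holds. Examples are Markov-modulated Poisson processes (MMPPs), Markov fluid sources and regime-switching Brownian motions.
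\item[(ii)] A \emph{Markovian arrival process} has a generator $Q=D_0+D_1$, where $D_1$ contains the rates of the transitions that bring a job. If the job sizes are positive and i.i.d.\ with transform $\tilde B$, then $K(s)=D_0+\tilde B(s)D_1$. So (D) holds precisely when $D_1$ is diagonalizable.
\end{itemize}

We call the triple $(\alpha,K,\ee)$ \emph{minimal} if the column vectors $K(s_1)\cdots K(s_m)\ee$ span $\C^d$, and so do the row vectors $\alpha K(s_1)\cdots K(s_m)$, where $m\ge0$ and $s_1,\ldots,s_m$ are arbitrary. A Markov-modulated L\'evy process with irreducible $Q$ and distinct regimes is minimal. Indeed, each coordinate projection is then a polynomial in the matrices $K(s)-K(0)$, and $\alpha$ and $\ee$ have no zero entries.

\subsection{Laplace-transform based estimator} \label{subsec:estimator}
For estimation we consider Markov-modulated compound Poisson input. Let $\mathcal M_d$ be the set of models $M=(Q,\nu_1,\ldots,\nu_d)$ in which $Q$ is an irreducible generator, the $\nu_i$ are finite measures on $(0,\infty)$, and the load $\rho:=\sum_i\alpha_i\int x\,\nu_i(\DD x)$ is smaller than one. In phase $i$, jobs arrive at rate $\lambda_i:=\nu_i(0,\infty)\ge0$ and have size distribution $\nu_i/\lambda_i$. The regimes
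\[
\psi_i(s)=-\int(1-e^{-sx})\,\nu_i(\DD x)
\]
are defined and bounded on $\C_+\cup\{\infty\}$, with $\psi_i(\infty)=-\lambda_i$, and they are analytic on $\C_{++}$.

Let $(Y,J)$ be the stationary workload and phase. Define row vectors $\phi(s)$ and $\ell$ by $\phi_i(s):=\E[e^{-sY}{\bf 1}_{\{J=i\}}]$ and $\ell_i:=\prob{Y=0,J=i}$. The matrix form of the Pollaczek--Khinchine formula is
\begin{equation}\label{eq:PK}
\phi(s)\,(sI+K(s))=s\,\ell\quad(s\in\C_+),\qquad \ell\,\ee=1-\rho .
\end{equation}
It also holds for stable queues with irreducible input of type (ii); see \cite{TH}. We write $F_M$ for the distribution function of $Y$ under $M$. Its Laplace transform is $\phi(s)\ee/s$.

The joint Laplace transform of $m$ consecutive totals is
\[
L_m(s_1,\ldots,s_m):=\E\left[e^{-s_1X_1-\cdots-s_mX_m}\right],\qquad s_1,\ldots,s_m\in\mathbb S .
\]
For $m\le n/2$ we estimate it by
\[
\hat L_m(s_1,\ldots,s_m):=\frac1{n-m+1}\sum_{k=0}^{n-m}e^{-s_1X_{k+1}-\cdots-s_mX_{k+m}},
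\]
and for $m>n/2$ we put $\hat L_m:=0$. Let $\hat\rho:=(n\delta)^{-1}\sum_{k=1}^nX_k$. Let $\omega$ be the probability measure on $\mathbb S$ with mass $\frac13$ at $0$, mass $\frac13$ at $\infty$, and density $e^{-c}/(3\pi(1+y^2))$ at $c+\I y\in\C_{++}$. The distance between two models is defined by
\[
\Delta(M,M')^2:=|\rho-\rho'|^2+\sum_{m\ge1}2^{-m}\int|L_m-L'_m|^2\,\DD\omega^{\otimes m}.
\]
The distance $\Delta_n(M)$ from $M$ to the data is obtained by putting $\hat\rho$ and $\hat L_m$ in the place of $\rho'$ and $L'_m$. Both are distances in one separable Hilbert space.

The estimator is constructed in three stages.
\begin{itemize}
\item[(i)] Let $\hat d$ be the smallest $j$ with $\inf_{\mathcal M_j}\Delta_n\le n^{-1/4}$, and let $\hat d:=1$ if there is no such $j$.
\item[(ii)] Choose $\hat M\in\mathcal M_{\hat d}$ with $\Delta_n(\hat M)\le\inf_{\mathcal M_{\hat d}}\Delta_n+1/n$. To make this choice measurable, take the first such model in a fixed $\Delta$-dense sequence in $\mathcal M_{\hat d}$.
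\item[(iii)] Estimate the workload distribution by $F_{\hat M}$.
\end{itemize}
No bounds on the number of phases or on the rates are used.

\section{Main result: identifiability} \label{sec:main}
The next theorem compares two processes that may have different numbers of phases. Neither has to be irreducible or minimal.

\begin{theorem}\label{thm:main}
Let $\delta>0$. Let $(A,J)$ and $(A',J')$ be stationary Markov additive processes with $d$ and $d'$ phases, both satisfying {\rm(D)}. Suppose that $(X_1,\ldots,X_m)$ and $(X'_1,\ldots,X'_m)$ have the same law for $m=d+d'-1$. Then $(A_t)_{t\ge0}$ and $(A'_t)_{t\ge0}$ have the same law. If both processes are minimal, then moreover $d=d'$, and there is an invertible matrix $S$ such that
\begin{equation}\label{eq:similar}
K'(s)=SK(s)S^{-1}\ \text{ for all } s,\qquad S\ee=\ee,\qquad \alpha'S=\alpha .
\end{equation}
\end{theorem}

\begin{proof}
Rescale time so that $\delta=1$, and put $G(s):=e^{K(s)}$. For a \emph{word} $\sigma=(s_1,\ldots,s_m)$ put $G(\sigma):=G(s_1)\cdots G(s_m)$; the empty word gives $I$. Step 1 reduces the problem to minimal triples. Steps 2 and 3 show that sampling does not lower the dimension. Steps 4 and 5 identify $K(s)-K(0)$ and $K(0)$, respectively.

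{\bf Step 1.} By assumption,
\begin{equation}\label{eq:words}
\alpha\,G(\sigma)\,\ee=\alpha'\,G'(\sigma)\,\ee
\end{equation}
for all words of length at most $d+d'-1$. Consider the span of the vectors $(G(\sigma)\ee,G'(\sigma)\ee)\in\C^{d+d'}$ over the words of length at most $m$. Its dimension is one for $m=0$, and it increases strictly with $m$ until it becomes constant. It is therefore constant from $m=d+d'-1$ on, and \eqref{eq:words} holds for all words.

Let $V_1$ be the smallest subspace that contains $\ee$ and is invariant under all $K(s)$. Let $V_0$ be the largest invariant subspace of $V_1$ on which $\alpha$ vanishes. The triple induced on $V_1/V_0$ is minimal, and it gives the same values in \eqref{eq:fdd}. It still satisfies (D), because simultaneous diagonalizability passes to invariant subspaces and to quotients. It also still satisfies
\begin{equation}\label{eq:null}
Q\ee=0,\qquad\alpha Q=0 .
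\end{equation}
The induced matrices need not have a probabilistic meaning, but from now on we use only minimality, the continuity of $K$, (D) and \eqref{eq:null}. We keep the symbol $\ee$ for the distinguished column vector of each triple. It suffices to prove \eqref{eq:similar} for the two reduced triples. The transforms \eqref{eq:fdd} then agree for all $t_1,\ldots,t_m$, so $A$ and $A'$ have the same finite-dimensional distributions.

By (D) we can write
\[
K(s)=Q+\Psi(s),\qquad\Psi(s)=\sum_{a=1}^r\psi_a(s)E_a,
\]
with complementary projections $E_a$ and pairwise different continuous functions $\psi_a$ that vanish at $0$. For $x\in\C^r$ put $T(x):=Q+\sum_ax_aE_a$, so that $K(s)=T(\psi(s))$. We use the same notation, with primes, for the second triple.

{\bf Step 2.} We show that a subspace $V$ that is invariant under all $G(s)$ is invariant under all $E_a$.

We may assume that $V\neq\{0\}$ and $r\ge2$. Let $S$ be a matrix whose columns form a basis of $V$. The restriction of $G(s)$ to $V$ is invertible, so it has a logarithm. Hence for each $s$ there is a square matrix $B$ with $e^{K(s)}S=Se^{B}$. With the notation of Lemma~\ref{lem:poly}, define the algebraic sets
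\[
\mathcal Z_N:=\left\{(x,B)\ :\ p_N(\mathcal D_{T(x),B})\,S=0\right\},\qquad N\in\N .
\]
By that lemma, for each $s$ some pair $(\psi(s),B)$ belongs to $\bigcup_N\mathcal Z_N$.

Fix $a\ne b$. The function $\psi_a-\psi_b$ is continuous on the connected set $\I\R^p$. It vanishes at $0$ but not everywhere, so it takes uncountably many values. By Lemma~\ref{lem:chevalley} there are an $N$ and a sequence $(x_k,B_k)$ in $\mathcal Z_N$ with $|x_{k,a}-x_{k,b}|\to\infty$. Put $z_k:=x_{k,a}$. After passing to a subsequence, each of the $r$ sequences $|x_{k,j}-z_k|$ is bounded or tends to infinity. Let $\mathcal I$ be the set of indices $j$ for which it is bounded. Then $a\in\mathcal I$ and $b\notin\mathcal I$.

By Lemma~\ref{lem:limit}, for a sufficiently large fixed $R$ and all large $k$,
\[
\Pi(T(x_k);z_k,R)\,S=S\,\Pi(B_k;z_k,R).
\]
So $\Pi(T(x_k);z_k,R)$ leaves $V$ invariant. By the same lemma these projections converge to $E_{\mathcal I}$, which therefore leaves $V$ invariant as well. For each $b\ne a$ we have found such a set $\mathcal I$, and the product of the corresponding projections $E_{\mathcal I}$ is $E_a$. This proves the assertion.

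{\bf Step 3.} We show that the vectors $G(\sigma)\ee$ span the whole space, and that the same holds for the vectors $\alpha G(\sigma)$.

Let $V$ be the span of the $G(\sigma)\ee$. By Step 2 it is invariant under every $\Psi(s)$. Since $K(s)$ commutes with $G(s)$,
\begin{equation}\label{eq:shift}
Q\,G(s)=G(s)\,Q+G(s)\Psi(s)-\Psi(s)G(s).
\end{equation}
Starting from $Q\ee=0$, induction on the length of $\sigma$ now gives $QG(\sigma)\ee\in V$. So $V$ is invariant under all $K(s)$, and by minimality it is the whole space. The statement on row vectors follows by transposition, with $\alpha Q=0$ in the role of $Q\ee=0$.

Both statements hold for the second triple too. A linear combination of vectors $G(\sigma)\ee$ vanishes if and only if every $\alpha G(\tau)$ annihilates it. By \eqref{eq:words}, this happens if and only if the same combination of the vectors $G'(\sigma)\ee$ vanishes. Hence $G(\sigma)\ee\mapsto G'(\sigma)\ee$ extends to a linear bijection $S$. It satisfies $S\ee=\ee$, $\alpha'S=\alpha$ and $G'(s)S=SG(s)$. Replacing $K'$ by $S^{-1}K'S$, we may assume that
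\[
e^{K(s)}=e^{K'(s)}\quad\text{for all }s,
\]
and we have to show that $K=K'$.

{\bf Step 4.} We show that $\Psi=\Psi'$. By Lemma~\ref{lem:poly}, each point $(\psi(s),\psi'(s))$ lies in one of the algebraic sets
\[
\mathcal Z'_N:=\left\{(x,x')\ :\ p_N(\mathcal D_{T(x),T'(x')})\,I=0\right\},\qquad N\in\N .
\]
Let $a$ and $b$ be such that the functions $\psi_a$ and $\psi'_b$ are different. As in Step 2, one of these sets contains a sequence $(x_k,x'_k)$ with $|x_{k,a}-x'_{k,b}|\to\infty$. Put $z_k:=x_{k,a}$, and pass to a subsequence along which the distance of each coordinate to $z_k$ is bounded or tends to infinity. Let $\mathcal I$ and $\mathcal I'$ index the coordinates of $x_k$ and of $x'_k$ for which it is bounded. Then $a\in\mathcal I$ and $b\notin\mathcal I'$.

For a sufficiently large fixed $R$ and all large $k$, Lemma~\ref{lem:limit} gives $\Pi(T(x_k);z_k,R)=\Pi(T'(x'_k);z_k,R)$. In the limit we obtain $E_{\mathcal I}=E'_{\mathcal I'}$, and thus
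\[
E_aE'_b=E_aE_{\mathcal I}E'_b=E_aE'_{\mathcal I'}E'_b=0 .
\]
So for every pair $(a,b)$ we have $\psi_a=\psi'_b$ or $E_aE'_b=0$. Consequently
\[
\Psi(s)-\Psi'(s)=\sum_{a,b}\big(\psi_a(s)-\psi'_b(s)\big)E_aE'_b=0 .
\]

{\bf Step 5.} By Step 4, $Q-Q'=K(s)-K'(s)$ for every $s$. Both $K(s)$ and $K'(s)$ commute with $G(s)$, so $Q-Q'$ commutes with all $G(\sigma)$. It follows that
\[
(Q-Q')\,G(\sigma)\ee=G(\sigma)\,(Q-Q')\ee=0 .
\]
By Step 3 this means that $Q=Q'$, which completes the proof.
\end{proof}

\begin{remark}
Identity \eqref{eq:shift} describes a small shift of the grid: each total gains the input at the right end of its interval and loses the input at the left end. The points $x_k$ in Steps 2 and 4 have no such interpretation. For compound Poisson regimes the functions $\psi_a$ are bounded, and the $x_k$ lie far outside their range.
\end{remark}

\begin{remark}
The finite chain cannot be replaced by an arbitrary stationary Markov process. Let $U$ be uniform on $[0,1]$. A Poisson process with random intensity $1+\cos(2\pi(t/\delta+U))$ is modulated by a rotation of the circle, and its totals have the same law as those of a Poisson process of rate one.
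\end{remark}

\section{Applications} \label{sec:appl}

\subsection{Recovering the modulating chain}

\begin{corollary}\label{cor:distinct}
Let $\delta>0$, and consider two stationary Markov-modulated L\'evy processes, each with an irreducible generator and distinct regimes. If their sequences of totals have the same law, then they have the same number of phases and, after relabeling, the same generator and the same regimes.
\end{corollary}

\begin{proof}
Both processes are minimal, so \eqref{eq:similar} holds. Subtracting its value at $s=0$ gives $\psi'_i(s)S_{ij}=S_{ij}\psi_j(s)$. As the regimes are distinct, each row and each column of the invertible matrix $S$ has exactly one nonzero entry. Since $S\ee=\ee$, it is a permutation matrix.
\end{proof}

For example, an irreducible MMPP with distinct arrival rates is determined, among such processes, by its counts in intervals of any one length. Taking the regimes to be pure drifts gives a statement on Markov chains alone. If $f$ is an injective function of the phase, then the law of the sequence $\int_{(k-1)\delta}^{k\delta}f(J_t)\,\DD t$, $k\in\N$, determines the generator of a stationary irreducible chain. The law of the sequence $f(J_{k\delta})$ does not, as the triangle in Section~\ref{sec:intro} shows.

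\subsection{Workload estimation} \label{subsec:workload}
Let the totals be generated by a model $M\in\mathcal M_d$. We impose the following assumptions.
\begin{itemize}
\item[(A1)] $M$ is minimal;
\item[(A2)] $\int x^2\,\nu_i(\DD x)<\infty$ for all $i$;
\item[(A3)] there is an $s\in[0,\infty]$ such that no two eigenvalues of $\delta K(s)$ differ by a nonzero integer multiple of $2\pi\I$.
\end{itemize}
Assumption (A1) holds whenever the measures $\nu_i$ are distinct. It also allows repeated regimes, as long as the law of the input has no linear representation of lower dimension. Assumption (A2) is used only to estimate the load.

Assumption (A3) is the non-resonance condition. It makes the exponential map locally invertible at one matrix, and gives no information on which logarithm is the right one. Taking $s=0$ shows that it holds for all $\delta$ outside a set without finite accumulation points, and for all $\delta$ if $Q$ has real eigenvalues.

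It also holds for all $\delta$ in an MMPP/G/1 queue with distinct arrival rates. There $K(s)=Q-u\diag(\lambda_1,\ldots,\lambda_d)$, where $u=1-\tilde B(s)$ runs through $[0,1]$. For large real $u$ the eigenvalues of this matrix have distinct real parts, by Gershgorin's theorem. By Lemma~\ref{lem:exp}(i), the Jacobian of the exponential map at $\delta K$ is thus a nonzero entire function of $u$, and it cannot vanish on all of $[0,1]$.

\begin{theorem}\label{thm:rate}
Let $\delta>0$ and $w>0$, and let $M\in\mathcal M_d$ satisfy {\rm(A1)--(A3)}. There is a constant $C$, depending on $M$, $\delta$ and $w$, such that for all $n\in\N$
\[
\mathbb P(\hat d\ne d)+\E\Big[\sup_{0\le x\le w}|F_{\hat M}(x)-F_M(x)|\Big]\le Cn^{-1/2}.
\]
Under {\rm(A1)} and {\rm(A2)} alone, the left-hand side tends to zero.
\end{theorem}

\begin{proof}
Rescale time and work by the same factor, so that $\delta=1$. Step 1 reduces the bound to a deterministic claim. In Step 2, Theorem~\ref{thm:main} shows that a model that fits the totals well has nearly the right matrix exponent. Steps 3 and 4 make this quantitative, and Steps 5 and 6 pass to the workload.

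{\bf Step 1.} The claim is that there are $\eps_0>0$ and $C$ such that every $M'\in\mathcal M_1\cup\cdots\cup\mathcal M_d$ with $\Delta(M',M)\le\eps_0$ has exactly $d$ phases and satisfies
\begin{equation}\label{eq:claim}
\sup_{0\le x\le w}|F_{M'}(x)-F_M(x)|\le C\,\Delta(M',M).
\end{equation}
Let us deduce the bound of the theorem from it. The terms in the sum defining $\hat L_m(\sigma)$ have modulus at most one. Two terms whose indices differ by $j\ge m$ have covariance $\alpha G(\sigma)(e^{(j-m)Q}-\ee\alpha)\overline{G(\sigma)}\ee$. The absolute row sums of $G(\sigma)$ are at most one and $Q$ is irreducible, so this covariance decays geometrically in $j-m$, uniformly in $\sigma$. Hence $\E[|\hat L_m-L_m|^2]\le Cm/n$ at every point; for $m>n/2$ this is trivial. The same argument and (A2) give $\E[|\hat\rho-\rho|^2]\le C/n$. We conclude that
\[
\E[\Delta_n(M)^2]\le C/n .
\]
In particular, the event $\{\Delta_n(M)\le n^{-1/4}\}$ fails with probability at most $Cn^{-1/2}$. On this event $\hat d\le d$ and $\Delta(\hat M,M)\le2n^{-1/4}+1/n$. For large $n$ the claim then gives $\hat d=d$, and therefore $\Delta(\hat M,M)\le2\Delta_n(M)+1/n$. Now apply \eqref{eq:claim} and take expectations, bounding the error by one off the event.

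To prove the claim, take any sequence $M_k\in\mathcal M_1\cup\cdots\cup\mathcal M_d$ with $\eps_k:=\Delta(M_k,M)\to0$. It suffices to find a subsequence along which $M_k$ has $d$ phases and the left-hand side of \eqref{eq:claim} is $O(\eps_k)$. Objects belonging to $M_k$ carry the index $k$.

{\bf Step 2.} By (A1) and Step 3 of the proof of Theorem~\ref{thm:main}, the vectors $\alpha G(\sigma)$ span $\C^d$, and so do the vectors $G(\sigma)\ee$. Since $G$ is analytic on $\C_{++}$ and continuous on $\C_+$, words with letters in $(0,\infty)$ suffice for this. Choose such words $\tau_1,\ldots,\tau_d$ and $\sigma_1,\ldots,\sigma_d$, with $\sigma_1$ empty, so that the matrix $U$ with rows $\alpha G(\tau_i)$ and the matrix $V$ with columns $G(\sigma_j)\ee$ are invertible. Define $U_k$ and $V_k$ with the same words. Their entries lie in $[0,1]$.

The entries of $UV$ and of $UG(s)V$ are values of the transforms $L_m$, with $L_0:=1$. By Lemma~\ref{lem:eval},
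\[
U_kV_k=UV+O(\eps_k),\qquad\|U_kG_k(\cdot)V_k-UG(\cdot)V\|_{L^2(\omega)}=O(\eps_k).
\]
So $U_kV_k$ has rank $d$ for large $k$, and $M_k$ has $d$ phases. Put
\[
S_k:=V_kV^{-1},\qquad\tilde K_k(s):=S_k^{-1}K_k(s)S_k,\qquad\tilde G_k(s):=e^{\tilde K_k(s)}.
\]
Then $S_k\ee=\ee$, because $\sigma_1$ is empty. From $\tilde G_k=V(U_kV_k)^{-1}(U_kG_kV_k)V^{-1}$ we obtain
\begin{equation}\label{eq:Gclose}
\|\tilde G_k-G\|_{L^2(\omega)}=O(\eps_k).
\end{equation}

We next extract a limit of the models $M_k$. Since $\det\tilde G_k(s)=\exp\tr K_k(s)$, it follows from \eqref{eq:Gclose} and Lemma~\ref{lem:eval} that $\tr K_k(s)\to\tr K(s)$ for every $s\in[0,\infty]$. The case $s=0$ shows that the generators $Q_k$ are bounded. The measure $\sum_i\nu_{k,i}$ has Laplace transform $\tr K_k(s)-\tr K_k(\infty)$, so it converges weakly on $[0,\infty)$ to $\sum_i\nu_i$. Along a subsequence we therefore have $Q_k\to Q^*$, $\alpha_k\to\alpha^*$, and $\nu_{k,i}\to\nu_i^*$ weakly. Here $\nu_i^*\le\sum_j\nu_j$, so $\nu^*_i$ has no mass at zero.

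The limit $M^*$ is a stationary Markov-modulated input with the same transforms $L_m$ as $M$. It is minimal, because $U^*V^*=UV$ is invertible. By Theorem~\ref{thm:main} the two inputs have the same law, and their exponents are similar through one fixed matrix. The generator $Q^*$ is irreducible. Indeed, the support of $\alpha^*$ is a closed set of phases, so by minimality it contains all phases, and zero is a simple eigenvalue of $Q^*$ because it is one of $Q$.

Thus $M^*$ belongs to $\mathcal M_d$, satisfies the same assumptions as $M$, and has $\Delta(M^*,M)=0$ and $F_{M^*}=F_M$. We replace $M$ by $M^*$, and redefine $U$, $V$ and $S_k$ accordingly. Then \eqref{eq:Gclose} remains valid, and in addition
\begin{equation}\label{eq:conv}
S_k\to I,\qquad Q_k\to Q,\qquad\nu_{k,i}\to\nu_i\ \text{ weakly}.
\end{equation}
In particular, the $\tilde K_k$ are uniformly bounded on $\C_+$ and converge to $K$ locally uniformly on $\C_{++}$.

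{\bf Step 3.} The Jacobian of the exponential map at $K(s)$ is analytic on $\C_{++}$ and continuous on $[0,\infty]$. By (A3) and Lemma~\ref{lem:exp}(i) it does not vanish identically, so its zeros in $\C_{++}$ are isolated. Every compact subset of $\C_{++}$ is therefore surrounded by a circle in $\C_{++}$ on which it has no zeros. On that circle $\tilde K_k\to K$ uniformly, so the inverse function theorem gives $\|\tilde K_k-K\|\le C\|\tilde G_k-G\|$ there for large $k$. By \eqref{eq:Gclose}, Lemma~\ref{lem:eval} and the maximum principle,
\begin{equation}\label{eq:compact}
\tilde K_k(s)-K(s)=O(\eps_k),\quad\text{uniformly on compact subsets of }\C_{++}.
\end{equation}

{\bf Step 4.} We now derive a bound along a whole vertical line. Group the phases of $M$ by regime, so that $K(s)=Q+\sum_a\psi_a(s)E_a$ with diagonal projections $E_a$ and distinct functions $\psi_a$. Choose $s_1,s_2>0$ such that the numbers $\psi_a(s_2)-\psi_a(s_1)$ are distinct. They are the eigenvalues of $K(s_2)-K(s_1)$, with spectral projections $E_a$. The matrix $K_k(s_2)-K_k(s_1)$ is diagonal. So by \eqref{eq:conv}, for large $k$, the spectral projection of $\tilde K_k(s_2)-\tilde K_k(s_1)$ for a small disc around $\psi_a(s_2)-\psi_a(s_1)$ is $S_k^{-1}E_aS_k$. The contour integral for spectral projections and \eqref{eq:compact} give
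\begin{equation}\label{eq:proj}
S_k^{-1}E_aS_k=E_a+O(\eps_k).
\end{equation}
The $\psi_a$ are bounded, so by \eqref{eq:compact} and \eqref{eq:proj},
\[
S_kK(s)S_k^{-1}=K_k(s_1)+\sum_a\big(\psi_a(s)-\psi_a(s_1)\big)E_a+O(\eps_k),
\]
uniformly in $s\in\mathbb S$. Hence the off-diagonal entries of $K_k(s)-S_kK(s)S_k^{-1}$ are $O(\eps_k)$, uniformly in $s$.

Let $\mathcal U$ be the neighborhood of $K(\infty)$ provided by Lemma~\ref{lem:exp}(ii). For $s\in c+\I\R$ we have $|\psi_i(s)-\psi_i(\infty)|\le\int e^{-cx}\nu_i(\DD x)$, and likewise for $M_k$. Fix $c$ so large that, by \eqref{eq:conv}, both $K_k(s)$ and $S_kK(s)S_k^{-1}$ lie in $\mathcal U$ for all $s\in(c+\I\R)\cup\{\infty\}$ and all large $k$. We also take $c$ larger than twice a common bound for $\|K\|$ and $\|\tilde K_k\|$. Lemma~\ref{lem:exp}(ii) yields, for these $s$ and $k$,
\[
\|\tilde K_k(s)-K(s)\|\le C\big(\|\tilde G_k(s)-G(s)\|+\eps_k\big).
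\]
Together with \eqref{eq:Gclose} and Lemma~\ref{lem:eval}, this gives
\begin{equation}\label{eq:line}
\|\tilde K_k(\infty)-K(\infty)\|^2+\int_{-\infty}^\infty\frac{\|\tilde K_k(c+\I y)-K(c+\I y)\|^2}{1+y^2}\,\DD y=O(\eps_k^2).
\end{equation}

{\bf Step 5.} We show that $\tilde\ell_k:=\ell_kS_k$ satisfies $\tilde\ell_k=\ell+O(\eps_k)$. We use the following standard fact \cite{Asm91,TH}. Since $\rho<1$, the phase at the first time at which $A_t-t=-x$ is a Markov chain in $x\ge0$, and its generator $\Lambda$ satisfies
\[
\Lambda=Q-\diag(\lambda_1,\ldots,\lambda_d)+\int\nu(\DD x)\,e^{\Lambda x},\qquad\nu:=\diag(\nu_1,\ldots,\nu_d).
\]
The off-diagonal entries of $\Lambda$ are at least those of $Q$, so $\Lambda$ is irreducible. Let $g$ be its stationary distribution. The function
\[
\Gamma(s):=I-\int\nu(\DD x)\int_0^xe^{-su}e^{\Lambda(x-u)}\,\DD u
\]
is analytic on $\C_{++}$. Multiplying the inner integral by $sI+\Lambda$ gives $e^{\Lambda x}-e^{-sx}I$, and hence
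\[
sI+K(s)=\Gamma(s)\,(sI+\Lambda).
\]
Take a circle in $\C_{++}$ that surrounds all nonzero eigenvalues of $-\Lambda$ and on which $sI+K(s)$ is invertible. Integrating along it,
\[
\frac1{2\pi\I}\oint(sI+K(s))^{-1}\Gamma(s)\,\DD s=\frac1{2\pi\I}\oint(sI+\Lambda)^{-1}\,\DD s=I-\ee g .
\]
For large $k$, formula \eqref{eq:PK} gives $\tilde\ell_k(sI+\tilde K_k(s))^{-1}=\phi_k(s)S_k/s$ on the circle, and the right-hand side is analytic on $\C_{++}$. By Cauchy's theorem and \eqref{eq:compact},
\[
0=\frac1{2\pi\I}\oint\tilde\ell_k(sI+\tilde K_k(s))^{-1}\Gamma(s)\,\DD s=\tilde\ell_k(I-\ee g)+O(\eps_k).
\]
As $\tilde\ell_k\ee=1-\rho_k$, this says that $\tilde\ell_k=(1-\rho_k)g+O(\eps_k)$. The same computation for $M$ gives $\ell=(1-\rho)g$. The assertion follows from $|\rho_k-\rho|\le\eps_k$.

{\bf Step 6.} For $s\in c+\I\R$, formula \eqref{eq:PK} can be written as
\[
\bar F_M(s)=\frac{1-\rho}{s}-\frac1s\,\ell\,(sI+K(s))^{-1}K(s)\,\ee .
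\]
Because $S_k\ee=\ee$, the same formula holds for $M_k$ with $\rho_k$, $\tilde\ell_k$ and $\tilde K_k$. By the choice of $c$, both inverses have norm at most $2/|s|$. So the function $h_k:=F_{M_k}-F_M-(\rho-\rho_k)$ on $[0,\infty)$ satisfies
\[
|\bar h_k(s)|\le C|s|^{-2}\big(\|\tilde\ell_k-\ell\|+\|\tilde K_k(s)-K(s)\|\big).
\]
By Step 5, \eqref{eq:line} and the Cauchy--Schwarz inequality, $\int|\bar h_k(c+\I y)|\,\DD y=O(\eps_k)$. Fourier inversion gives $|h_k(x)|\le Ce^{cx}\eps_k$ for almost all $x\ge0$, and by right-continuity for all $x\ge0$. This proves the claim.

Assumption (A3) was used only to obtain \eqref{eq:compact} and \eqref{eq:line}. Without it, both still hold with $o(1)$ on the right-hand side, by \eqref{eq:conv} and dominated convergence. Steps 5 and 6 then show that the left-hand side of \eqref{eq:claim} tends to zero with $\Delta(M',M)$, and Step 1 gives the last statement of the theorem.
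\end{proof}

\begin{remark}
For $d=1$, assumptions (A1) and (A3) hold automatically, and we are in the M/G/1 setting of \cite[Theorem 2]{dBM}. Our estimator differs from theirs. Its error bound has no logarithmic factor and requires no differentiability of the workload distribution.
\end{remark}

\subsection{Decompounding under hidden modulation}
The fitted model also recovers the input of each phase. For $M,M'\in\mathcal M_d$, let $\mathcal E_w(M',M)$ be the minimum, over all relabelings of the phases of $M'$, of
\[
\max_{i,j}|Q'_{ij}-Q_{ij}|+\sum_{i=1}^d|\lambda'_i-\lambda_i|+\sum_{i=1}^d\left(\int_0^w|\nu'_i(x,\infty)-\nu_i(x,\infty)|^2\,\DD x\right)^{1/2}.
\]
Put $\mathcal E_w(M',M):=\infty$ if the numbers of phases differ.

\begin{theorem}\label{thm:decomp}
Let $\delta>0$ and $w>0$. Suppose that $M\in\mathcal M_d$ has distinct measures $\nu_1,\ldots,\nu_d$ and satisfies {\rm(A2)} and {\rm(A3)}. There is a constant $C$, depending on $M$, $\delta$ and $w$, such that for all $n\in\N$
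\[
\E\big[\min\{1,\mathcal E_w(\hat M,M)\}\big]\le Cn^{-1/2}.
\]
\end{theorem}

\begin{proof}
The model is minimal. As in Step 1 of the previous proof, it suffices to show that $\mathcal E_w(M_k,M)=O(\eps_k)$ along the subsequence constructed there. The exponent of the limit $M^*$ in Step 2 is similar to that of $M$, so $M^*$ has distinct regimes. By Corollary~\ref{cor:distinct} it is a relabeling of $M$.

The $E_a$ in \eqref{eq:proj} are now the coordinate projections. Hence the off-diagonal entries of $S_k$ are $O(\eps_k)$, and $S_k\ee=\ee$ gives $S_k=I+O(\eps_k)$. So \eqref{eq:line} holds with $K_k$ in place of $\tilde K_k$. The off-diagonal entries at $s=\infty$ give $Q_k=Q+O(\eps_k)$, and the diagonal entries then give $\lambda_{k,i}=\lambda_i+O(\eps_k)$. Finally, $x\mapsto\nu_i(x,\infty)$ has Laplace transform $-\psi_i(s)/s$. By Plancherel's theorem and \eqref{eq:line},
\[
\int_0^\infty e^{-2cx}\,|\nu_{k,i}(x,\infty)-\nu_i(x,\infty)|^2\,\DD x=O(\eps_k^2),
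\]
which completes the proof.
\end{proof}

\section{Auxiliary lemmas} \label{sec:aux}
Lemmas~\ref{lem:poly}--\ref{lem:limit} are used for Theorem~\ref{thm:main}, and Lemmas~\ref{lem:eval} and~\ref{lem:exp} for Theorem~\ref{thm:rate}.

\begin{lemma}\label{lem:poly}
Let $T$ and $T'$ be square complex matrices, and let $S$ be a matrix of compatible size. Define the linear map $\mathcal D_{T,T'}Z:=TZ-ZT'$ and the polynomials
\[
p_N(z):=\prod_{j=-N}^N(z-2\pi\I j),\qquad N\in\N .
\]
Then $e^TS=Se^{T'}$ if and only if $p_N(\mathcal D_{T,T'})S=0$ for some $N$. For such an $N$, we have $PSP'=0$ whenever $P$ and $P'$ are the spectral projections of $T$ and $T'$ for eigenvalues $\mu$ and $\mu'$ with $|\mu-\mu'|>2\pi N$.
\end{lemma}

\begin{proof}
Write $\mathcal D:=\mathcal D_{T,T'}$. Left and right multiplication commute, so $e^{\mathcal D}S=e^TSe^{-T'}$. Let $q$ be the monic polynomial of lowest degree with $q(\mathcal D)S=0$. An entire function $f$ satisfies $f(\mathcal D)S=0$ if and only if $f/q$ is entire. The zeros of $e^z-1$ are simple and form the set $2\pi\I\Z$. Hence $e^{\mathcal D}S=S$ if and only if $q$ divides some $p_N$.

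The map $Z\mapsto PZP'$ commutes with $\mathcal D$, so $p_N(\mathcal D)(PSP')=0$. On the range of this map, the only eigenvalue of $\mathcal D$ is $\mu-\mu'$. If $|\mu-\mu'|>2\pi N$, then $p_N(\mathcal D)$ is invertible on that range, and thus $PSP'=0$.
\end{proof}

\begin{lemma}\label{lem:chevalley}
Let $\mathcal Z_1,\mathcal Z_2,\ldots$ be algebraic subsets of a finite-dimensional complex vector space. If a polynomial $f$ takes uncountably many values on their union, then it is unbounded on one of them.
\end{lemma}

\begin{proof}
For some $N$ the set $f(\mathcal Z_N)$ is infinite. By Chevalley's theorem \cite[Theorem 3.16]{Harris}, the image of a complex algebraic set under a polynomial map is constructible. A constructible subset of $\C$ is finite or has a finite complement.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $Q$ be a square matrix and $E_1,\ldots,E_r$ complementary projections. Let $T_k=Q+\sum_ax_{k,a}E_a$ and $z_k\in\C$. Suppose that $|x_{k,a}-z_k|$ is bounded for $a\in\mathcal I$ and tends to infinity for $a\notin\mathcal I$. Then there is an $R_0$ with the following properties.
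\begin{itemize}
\item[(i)] For every $R\ge R_0$, $\Pi(T_k;z_k,R)\to E_{\mathcal I}$ as $k\to\infty$.
\item[(ii)] Suppose that $p_N(\mathcal D_{T_k,B_k})S=0$ for all $k$, where the $B_k$ are arbitrary square matrices. Then for every $R\ge R_0+2\pi N$ and all large $k$,
\[
\Pi(T_k;z_k,R)\,S=S\,\Pi(B_k;z_k,R).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting $z_kI$ from $T_k$ and $B_k$, we may assume that $z_k=0$. Use the Euclidean norm in a basis in which all $E_a$ are diagonal. Choose $R_0\geq 1$ such that $R_0\ge|x_{k,a}|+2\|Q\|+1$ for all $k$ and all $a\in\mathcal I$.

Fix $R'\ge R_0$. For large $k$ and $R_0\le|z|\le R'$, the matrix $P_k(z):=\sum_a(z-x_{k,a})^{-1}E_a$ has norm at most $1/(2\|Q\|+1)$. So $T_k$ has no eigenvalue in this annulus, and there
\[
(zI-T_k)^{-1}=\sum_{j\ge0}\big(P_k(z)Q\big)^jP_k(z).
\]
Deleting the terms with $a\notin\mathcal I$ from $P_k(z)$ changes the series by $o(1)$, uniformly on the annulus. After this deletion, the term with index $j$ is a rational function that has its poles in $\{|z|<R_0\}$ and is $O(|z|^{-j-1})$ at infinity. Its integral along $|z|=R'$ is $2\pi\I E_{\mathcal I}$ for $j=0$, and zero for $j\ge1$. Taking $R'=R$ proves (i).

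For (ii), take $R'=R+2\pi N$. For large $k$, each eigenvalue $\mu$ of $T_k$ satisfies $|\mu|<R_0$ or $|\mu|>R+2\pi N$. Let $\mu'$ be an eigenvalue of $B_k$. If exactly one of $\mu$ and $\mu'$ lies in the disc $\{|z|<R\}$, then $|\mu-\mu'|>2\pi N$. By Lemma~\ref{lem:poly}, both sides of the asserted identity are therefore equal to $\Pi(T_k;0,R)\,S\,\Pi(B_k;0,R)$.
\end{proof}

\begin{lemma}\label{lem:eval}
Let $f$ be bounded on $\mathbb S$ and analytic on $\C_{++}$. Then $|f(s)|\le C_s\|f\|_{L^2(\omega)}$ for every $s\in\mathbb S$, where $C_s$ is bounded on compact subsets of $\C_{++}$. For every $c>0$,
\[
\int_{-\infty}^\infty\frac{|f(c+\I y)|^2}{1+y^2}\,\DD y\le C'_c\,\|f\|^2_{L^2(\omega)}.
\]
The constants do not depend on $f$. For a function on $\mathbb S^m$ that has these properties in each variable, fixing one variable at $s$ multiplies the $L^2$ norm by at most $C_s$.
\end{lemma}

\begin{proof}
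The points $0$ and $\infty$ are atoms of $\omega$. By subharmonicity, $|f(c+\I y)|^2$ is at most the average of $|f|^2$ over the disc with center $c+\I y$ and radius $c/2$. On this disc the density of $\omega$ is at least $\kappa_c/(1+y^2)$, where $\kappa_c>0$ depends continuously on $c$. This gives the first bound, and the second follows by integrating over $y$. For the last statement, apply the first bound in one variable and integrate over the others.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $\mathcal L_T(Z)=\int_0^1e^{tT}Ze^{(1-t)T}\,\DD t$ be the derivative of the exponential map at $T$.
\begin{itemize}
\item[(i)] $\mathcal L_T$ is invertible if and only if no two eigenvalues of $T$ differ by a nonzero integer multiple of $2\pi\I$.
\item[(ii)] Let $T_0$ be the sum of an irreducible generator and a real diagonal matrix. There are a neighborhood $\mathcal U$ of $T_0$ in the complex matrices and a constant $C$ such that
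\[
\|T-T'\|\le C\big(\|e^T-e^{T'}\|+\|(T-T')^{\rm off}\|\big),\qquad T,T'\in\mathcal U,
\]
where $Z^{\rm off}$ is the off-diagonal part of $Z$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is classical. It follows from $\mathcal L_T(Z)=(f(\mathcal D_{T,T})Z)\,e^T$ with $f(z)=(e^z-1)/z$, since the eigenvalues of $\mathcal D_{T,T}$ are the differences of those of $T$.

For (ii), the Perron--Frobenius theorem gives a real eigenvalue $\mu$ of $T_0$ with a strictly positive eigenvector $v$, such that all other eigenvalues have smaller real part. So $f(T_0-\mu I)$ is invertible. For a complex diagonal matrix $\Theta$,
\[
\mathcal L_{T_0}(\Theta)\,v=e^{\mu}f(T_0-\mu I)\,\Theta v,
\]
and this vanishes only if $\Theta=0$. Hence there is a $\kappa>0$ with $\|\mathcal L_{T_0}(\Theta)\|\ge\kappa\|\Theta\|$ for all diagonal $\Theta$. Let $\mathcal U$ be a ball around $T_0$ on which $\|\mathcal L_T-\mathcal L_{T_0}\|\le\kappa/2$. For $T,T'\in\mathcal U$ and $Z:=T-T'$,
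\[
\|e^T-e^{T'}\|\ge\|\mathcal L_{T_0}(Z)\|-\frac\kappa2\|Z\|\ge\frac\kappa2\|Z\|-\big(\kappa+\|\mathcal L_{T_0}\|\big)\|Z^{\rm off}\|,
\]
which is the assertion.
\end{proof}

\section{An illustration of aliasing} \label{sec:alias}
If the input may decrease, it is easy to see that (D) cannot be dropped from Theorem~\ref{thm:main}: take $A_t=f(J_t)-f(J_0)$, with $f$ injective, for two aliased chains on the triangle. We now show that it cannot be dropped for arrival processes either, and that the ambiguity affects the workload.

\begin{theorem}\label{thm:alias}
There are stationary irreducible four-phase Markovian arrival processes $M_\beta$, $0\le\beta\le2\pi$, with jobs of size $1/5$ and load $9/10$, such that
\begin{itemize}
\item[(i)] the sequences of totals of $M_\beta$ and $M_{\beta'}$ have the same law whenever $(\beta-\beta')\delta\in2\pi\Z$;
\item[(ii)] the stationary workload distributions of the $M_\beta$ are pairwise different.
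\end{itemize}
\end{theorem}

So $M_0$ has an alias for every $\delta\ge1$, and rescaling time and work gives examples for smaller $\delta$. For no $\delta$ is there an estimator of the workload distribution that is consistent for all stable queues with Markovian arrivals.

\begin{proof}
{\bf Step 1.} We construct the processes. Let
\[
C_\beta:=\begin{pmatrix}-20&20&0&0\\20&-20&0&0\\0&0&-36&\beta\\0&0&-\beta&-36\end{pmatrix},\qquad
H:=\begin{pmatrix}1&0&1&0\\0&1&0&1\\1&0&-1&0\\0&1&0&-1\end{pmatrix},
\]
\[
b:=(2,1,0,0)^{\top},\qquad u:=(1,-2,1,0)^{\top},\qquad v:=(1,-2,-5,0),\qquad h:=(1,1,0,0)^{\top}.
\]
Then $H^{-1}=H/2$ and $Hh=\ee$. Moreover $C_\beta u=(-60,60,-36,-\beta)^\top$, and
\[
vu=vb=b^{\top}u=vC_\beta u=0 .
\]
Put $W:=uv$ and $U(z):=I+\eps zW$, where $\eps>0$. These relations give $U(z)^{-1}=I-\eps zW$ and
\[
U(z)\,(C_\beta+z\,bb^{\top})\,U(z)^{-1}=C_\beta+z\big(bb^{\top}+\eps(WC_\beta-C_\beta W)\big).
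\]
Define
\[
Q:=HC_\beta H^{-1},\qquad D_1:=H\big(bb^{\top}+\eps(WC_\beta-C_\beta W)\big)H^{-1},\qquad D_0:=Q-D_1 .
\]
The off-diagonal entries of $Q$ are $8$ and $(20\pm\beta)/2$, so they exceed $6$. Since $C_\beta h=0$ and $h^\top C_\beta=0$, the matrix $Q$ is a generator with uniform stationary distribution $\alpha$. The entries of $Hbb^\top H^{-1}$ lie in $[\frac12,2]$. Fix $\eps$ so small that the entries of $D_1$ lie in $(0,3)$ for all $\beta\in[0,2\pi]$. Then $(D_0,D_1)$ defines a Markovian arrival process $M_\beta$. Its arrival rate is $\alpha D_1\ee=\frac12(b^\top h)^2=\frac92$, so jobs of size $1/5$ give load $9/10$.

With $z(s):=e^{-s/5}-1$, the matrix exponent is
\begin{equation}\label{eq:Kbeta}
K(s)=Q+z(s)D_1=HU(z(s))\,\big(C_\beta+z(s)\,bb^{\top}\big)\,U(z(s))^{-1}H^{-1}.
\end{equation}
The middle factor is block diagonal, and $\beta$ enters only through its lower block. The exponential of $\delta$ times this block is $e^{-36\delta}$ times a rotation through the angle $\beta\delta$. Hence $e^{\delta K(s)}$ depends on $\beta$ only through $\beta\delta$ modulo $2\pi$. By \eqref{eq:fdd}, this proves (i).

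{\bf Step 2.} We determine the form of the workload distribution function $F$ below the job size. By \eqref{eq:PK}, $\bar F(s)=\ell\,(sI+D_0+e^{-s/5}D_1)^{-1}\ee$. For large $s$, expand the inverse in powers of $e^{-s/5}$. The term with the $j$th power is the transform of a function supported on $[j/5,\infty)$. Put $\eta:=\ell H$, a real nonzero row vector. For $0\le x<1/5$ we find
\[
F(x)=\ell\,e^{-D_0x}\ee=\eta\,U(-1)\,e^{-(C_\beta-bb^\top)x}\,U(-1)^{-1}h .
\]
This is a sum of exponentials. The upper block of $C_\beta-bb^\top$ is symmetric, so the only exponents that can be nonreal are $36\pm\I\beta$. Assertion (ii) follows if we show that, for $\beta>0$, the exponent $\gamma:=36-\I\beta$ has a nonzero coefficient.

Let $f:=(0,0,1,\I)^\top$, with conjugate transpose $f^*$. Then $C_\beta f=-\gamma f$ and $b^\top f=0$. The coefficient in question is
\[
\tfrac12\,\big(\eta\,U(-1)f\big)\,\big(f^*U(-1)^{-1}h\big).
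\]
Its last factor equals $\eps(f^*u)(vh)=-\eps$. For the other factor, note that \eqref{eq:PK} and \eqref{eq:Kbeta} imply, for $s\in\C_{++}$ and any vector $r$,
\begin{equation}\label{eq:boundary}
\big(sI+C_\beta+z(s)\,bb^\top\big)r=0\quad\Longrightarrow\quad\eta\,U(z(s))\,r=0 .
\end{equation}
Taking $s=\gamma$ and $r=f$ gives $\eta U(z(\gamma))f=0$, and therefore
\[
\eta\,U(-1)f=-\eps e^{-\gamma/5}(\eta u)(vf)=5\eps e^{-\gamma/5}\,\eta u .
\]

{\bf Step 3.} It remains to show that $\eta u\ne0$. Suppose that $\eta u=0$. Then $\eta U(z)=\eta$ for all $z$, so $\eta f=0$, and the last two entries of $\eta$ vanish. Together with $\eta u=0$, this makes $\eta$ a nonzero multiple of $b^\top$.

For real $s$, the upper block of $sI+C_\beta+z(s)bb^\top$ is symmetric. It has the eigenvalue $-40$ at $s=0$ and is positive definite for large $s$, so it is singular at some $s_0>0$. Let $r=(r_1,r_2,0,0)^\top\ne0$ be a corresponding null vector. By \eqref{eq:boundary}, $b^\top r=0$. Hence $r$ is a multiple of $(1,-2,0,0)^\top$, and $C_\beta r=-s_0r$. But $C_\beta$ maps $(1,-2,0,0)^\top$ to $(-60,60,0,0)^\top$, which is a contradiction.
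\end{proof}

\section{Discussion, concluding remarks} \label{sec:disc}
The approach of \cite{dBM} infers queueing behavior at short time scales from input measured at a longer one. We have shown that this remains possible when the input is modulated by a hidden finite chain, also when the chain changes phase many times between two readings of the counter. It can fail when phase transitions themselves bring work. By Theorem~\ref{thm:main}, two different Markovian arrival processes can have the same totals only if at least one of their arrival matrices is not diagonalizable, and Theorem~\ref{thm:alias} shows that this case occurs.

The estimation results have three limitations. The constants depend on the model and on $\delta$, and we have not quantified them; they should be expected to deteriorate when the chain mixes well within one interval, or when two regimes are close. The estimator is defined by a global minimization, for which we give no efficient algorithm. Finally, when (A3) fails we have proved consistency but no rate, and we do not know whether the rate $n^{-1/2}$ persists in that case.

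\end{document}
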